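# Optimal Rates in Large Factor Models: The Precision Matrix of Returns and the Out-of-Sample Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$ assets observed for $n$ periods and driven by $K$ observed factors. The precision matrix of the errors has at most $s$ nonzero entries per row, and the largest eigenvalue of their covariance matrix is at most of order $r$. We sharpen the theory of Caner, Medeiros and Vasconcelos for this model and prove lower bounds. (1) For mixing data, their row-sum error bound for the precision matrix of returns can be divided by at least $K^2\sqrt{rs}$. (2) For Gaussian data and bounded $r$, the minimax rate is $s^{3/2}\sqrt{K\ln p/n}$. When $r$ diverges, this rate is multiplied by $r$ if there are few factors and by $r^{3/2}$ if there are many. (3) The maximum Sharpe Ratio can be attained out of sample when $\ln p$ grows like a power of $n$, where they need $p=o(\sqrt n)$. For Gaussian data, the minimax relative loss is of order $(r^2s^2\ln p+K)/n$.

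## 1 Introduction

Mean-variance portfolios and their Sharpe Ratios are functions of the mean $\mu$ and the precision matrix $\Gamma$ of asset returns. Caner, Medeiros and Vasconcelos (arXiv:2002.01800; CMV below) estimate $\Gamma$ by running nodewise regressions on the residuals of a factor model and then applying the Woodbury formula. Their central result, Theorem 2, bounds the largest $l_1$ error over the rows. For $p\ge n$, their bound is at least of order
$$r^2K^{5/2}s^{3/2}\max(s,K)^{1/2}\sqrt{\ln p/n}.\tag{1}$$
All of their Sharpe Ratio results rest on it. The out-of-sample result, Theorem 8, requires $p$ times their bound to vanish, which forces $p=o(\sqrt n)$.

Our first contribution is to replace (1) by a faster rate and to determine when that rate is optimal. A lower bound shows that the precision matrix of returns is harder to estimate than that of the errors, by a factor of at least $r\sqrt{sK}$.

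Our second contribution is to remove the restriction $p=o(\sqrt n)$. A finer analysis alone cannot do this, because the plug-in portfolio can fail once $p\gg n^2$. We estimate the two copies of the loading matrix in the Woodbury formula on separate periods. The loss of the resulting portfolio is quadratic in the nodewise error, and for Gaussian data it is minimax optimal in all of $n,p,K,s,r$.

### 1.1 The Size of the Sharpe Ratio

CMV assume $\mu'\Gamma\mu\ge cp$ (their Assumption 8(ii)) and $K=o(p)$. Their theoretical model has no intercept, so $\mu$ lies in the span of the loadings. In that case no portfolio has a higher Sharpe Ratio than the best combination of the factors, and $\mu'\Gamma\mu=O(K)$; see (A.2). These conditions therefore cannot hold together.

We include an intercept, as their simulations do, which makes the condition $\mu'\Gamma\mu\ge cp$ possible. We also treat the model without an intercept, where we drop that condition.

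### 1.2 Related Literature and Main Takeaways

Nodewise regression is due to Meinshausen and Bühlmann (2006), and Callot et al. (2021) apply it to portfolios. Fan, Liao and Mincheva (2011) analyze the Woodbury estimator with a sparse error covariance matrix. Lee and Seregina (arXiv:2011.00435) prove consistency with latent factors, a sparse error precision matrix and bounded error eigenvalues. Caner, Capponi, Daniele and Stojnic (arXiv:2507.04663) bound Euclidean row errors in an exact latent factor model. Cai, Liu and Zhou (2016) find minimax rates when the precision matrix itself is sparse, which $\Gamma$ is not.

On the portfolio side, Ao, Li and Zheng (2019) approach mean-variance efficiency with $p<n$. Ding, Li and Zheng (2021) prove risk consistency for the minimum-variance portfolio. Chang, Ding, Shi and Zhang (arXiv:2602.19462) attain the minimum variance with $p\gg n$ and a fixed number of latent factors; their Assumption 1 implies $p=o(n^2)$. We know of no published minimax rate for either of our two problems.

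Several of our tools are borrowed. The symmetrization step is from Yuan (2010). Using loadings from one period as instruments for those from another is known in risk premium estimation (Jegadeesh et al., 2019; Anatolyev and Mikusheva, 2022). Our lower bounds follow the mixture version of Assouad's method in Cai and Zhou (2012) and Cai, Liu and Zhou (2016). We apply it to blocks of assets built from expander graphs, which produces the dependence on $r$.

### 1.3 Organization of the Paper

Section 2 treats the precision matrix of the errors, Section 3 that of the returns, and Section 4 Sharpe Ratios. Section 5 concludes. Supplements A and B prove the upper bounds, and Supplement C proves the lower bounds.

### 1.4 Notation

The Euclidean and spectral norms are both written $\|\cdot\|$. For matrices, $\|\cdot\|_{l_\infty}$ is the largest absolute row sum, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. $A_j$ is the transposed $j$th row of $A$, $e_j$ is a coordinate vector, and $\mathbf 1$ is a vector of ones.

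We put $L=\ln(pn)$. The quantities $p,K,s,r\ge1$ may grow with $n$. The positive constants $c,C$ may change between lines. They and all $O_p$ bounds depend only on the constants and growth rates in the assumptions. An estimator is set to zero when its formula is undefined.

## 2 Factor Model and Residual-Based Nodewise Regression

We observe excess returns $y_t\in\mathbb R^p$ and factors $f_t\in\mathbb R^K$ with
$$y_t=\alpha+Bf_t+u_t,\qquad t=1,\dots,n.$$
Let $\mu_f,\Sigma_f$ be the mean and covariance of $f_t$, and let $\Sigma_u$ be the covariance of $u_t$. Put
$$\Omega=\Sigma_u^{-1},\qquad \mu=\alpha+B\mu_f,\qquad \Sigma_y=B\Sigma_fB'+\Sigma_u,\qquad\Gamma=\Sigma_y^{-1}.$$
Define $\tau_j^2=1/\Omega_{jj}$, $C_j=\tau_j^2\Omega_j$, and the nodewise error $\eta_{jt}=C_j'u_t$.

Regress $y_t$ on a constant and $f_t$. Let $\hat B$ be the matrix of slopes, $\hat S$ the residual cross-product matrix divided by $n-K-1$, and $\hat\Sigma_f$ the sample covariance of the factors with divisor $n$. With $\lambda=C_0\sqrt{L/n}$ for a sufficiently large constant $C_0$, compute
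$$\hat C_j\in\arg\min_{x:\,x_j=1}\{x'\hat Sx+2\lambda\|x_{-j}\|_1\},\qquad \hat\tau_j^2=e_j'\hat S\hat C_j .$$
Let $\hat\Omega^0$ have rows $\hat C_j'/\hat\tau_j^2$. Apart from the intercept and the divisor, this is the estimator of CMV. We take $\hat\Omega$ to be a symmetric matrix closest to $\hat\Omega^0$ in $\|\cdot\|_{l_\infty}$, which is found by a linear program.

### 2.1 Assumptions and a First Result

Fix a constant $M\ge32$.

**Assumption 1.** The sequences $\{f_t\}$ and $\{u_t\}$ are strictly stationary and independent of each other, and $\mathbb Eu_t=0$. The smallest eigenvalues of $\Sigma_u$, $\Sigma_f$ and $B'B/p$ are at least $1/M$. All of $\mathbb Eu_{jt}^2$, $\mathbb Ef_{kt}^2$, $|B_{jk}|$ and $|\alpha_j|$ are at most $M$. Each row of $\Omega$ has at most $s$ nonzero entries, and $\|\Sigma_u\|\le Mr$.

**Assumption 2.** One of the following holds.

**(M)** The process $(f_t,u_t)$ is strongly mixing with $\alpha_{\rm mix}(k)\le\exp(-ck^{\gamma_0})$. Each $X\in\{u_{jt},\eta_{jt},f_{kt}\}$ satisfies $\mathbb P(|X|>x)\le C\exp(-cx^{\gamma_1})$. Here $\gamma_0,\gamma_1>0$ and $1/\gamma:=1/\gamma_0+3/\gamma_1>1$. Also $L^{2/\gamma-1}=o(n)$ and $K^2L=O(n)$. In this case set $\nu=K$.

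**(G)** The vectors $(f_t,u_t)$ are i.i.d. Gaussian and $K=o(n)$. In this case set $\nu=1$.

**Assumption 3.** $r^2s^2L=o(n)$.

Case (M) is the setting of CMV, written with one common tail exponent. Their Assumption 7(ii) implies $r^4K^6s^3L=o(n)$, which is stronger than Assumption 3 and $K^2L=O(n)$.

**Theorem 1.** *Under Assumptions 1–3, $\|\hat\Omega-\Omega\|\le\|\hat\Omega-\Omega\|_{l_\infty}=O_p(s\sqrt{L/n})$.*

**Remark.** Theorem 1 of CMV has the additional term $K^2s^{3/2}\ln p/n$.

## 3 Precision Matrix of the Returns

The Woodbury estimator is
$$\hat\Gamma=\hat\Omega-\hat\Omega\hat B\big(\hat\Sigma_f^{-1}+\hat B'\hat\Omega\hat B\big)^{-1}\hat B'\hat\Omega .$$
The population version of the middle inverse is the covariance of the error made when tracking the factors with the returns. This suggests estimating it directly.

Let $I_1$ and $I_2$ be the first and last $\lfloor n/3\rfloor$ periods. A subscript 1 or 2 on an estimator indicates the block used. On $I_2$, regress $f_t$ on a constant and the $K$ portfolio returns $\hat B_1'\hat\Omega_1y_t$. Let $\check G$ be the residual cross-product matrix divided by $|I_2|-K-1$, and put
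$$\check\Gamma=\hat\Omega_1-\hat\Omega_1\hat B_1\check G\hat B_1'\hat\Omega_1 .$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) We have*
$$\|\hat\Gamma-\Gamma\|_{l_\infty}=O_p\left((rs)^{3/2}\sqrt{\frac{KL}n}+r\sqrt{\frac{sK\nu}n}\right).$$
*The second term can be dropped in case (G), and also in case (M) if $K=O(rs^2L)$.*

*(ii) In case (G), if $K=O(rs^2L)$ and $r^3s^2L=O(n)$, then*
$$\|\check\Gamma-\Gamma\|_{l_\infty}=O_p\left(rs^{3/2}\sqrt{\frac{KL}n}\right).$$

**Remark.** For $p\ge n$, the ratio of (1) to the rate in (i) is at least $cK^2\sqrt{rs}$. The gain comes from measuring the loading errors relative to $\Sigma_f^{-1}+B'\Omega B$ and passing to row sums only in the last step.

### 3.1 Lower Bounds

Let $\mathcal G$ be the class of i.i.d. Gaussian models that satisfy Assumption 1 and have $\mu'\Gamma\mu\ge p/M$ and $\mathbf 1'\Gamma\mathbf 1\ge p/M$. For a fixed $a\in(0,1)$, we work in the range
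$$s\ge11,\qquad \max(K,\ln^2p)\le n\le p,\qquad r^3s^2\le p^{1-a},\qquad 4rsK\le p.\tag{2}$$

**Theorem 3.** *There is $c=c(a)>0$ such that, under (2) and for $p$ large enough, every estimator $\bar\Gamma$ satisfies the following.*

*(i)*
$$\sup_{\mathcal G}\mathbb P\Big(\|\bar\Gamma-\Gamma\|_{l_\infty}\ge c\sqrt{sK}\,\min\big\{1,\,rs\sqrt{\ln p/n}\big\}\Big)\ge\tfrac17 .$$

*(ii) If also $K^2\ge p^{1+a}rs^2$, then*
$$\sup_{\mathcal G}\mathbb P\Big(\|\bar\Gamma-\Gamma\|_{l_\infty}\ge c\,(rs)^{3/2}\sqrt{K\ln p/n}\Big)\ge\tfrac17 .$$

**Remarks:**

1. Under (2), Assumption 3 and $K=o(n)$, Theorems 2 and 3 give the following minimax rates over $\mathcal G$.

| Regime | Minimax rate | Attained by |
|---|---|---|
| $r$ bounded | $s^{3/2}\sqrt{K\ln p/n}$ | $\hat\Gamma$ |
| $K=O(rs^2\ln p)$ and $r^3s^2\ln p=O(n)$ | $r\,s^{3/2}\sqrt{K\ln p/n}$ | $\check\Gamma$ |
| $K^2\ge p^{1+a}rs^2$ | $r^{3/2}s^{3/2}\sqrt{K\ln p/n}$ | $\hat\Gamma$ |

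2. By the last row, none of the exponents of $r$, $s$ or $K$ in the Gaussian rate of Theorem 2(i) can be lowered in general. Outside the three regimes our bounds differ by a factor of at most $\sqrt r$, and we have not determined the exact rate there.

3. For bounded $r$ in the range (2), uniformly consistent estimation is possible if and only if $Ks^3\ln p=o(n)$. The bound (1) vanishes only if $(K^5s^4+K^6s^3)\ln p=o(n)$.

## 4 Sharpe Ratio Analysis with Many Assets

### 4.1 Maximum Out-of-Sample Sharpe Ratio

A portfolio $w$ has out-of-sample Sharpe Ratio $SR(w)=\mu'w/\sqrt{w'\Sigma_yw}$, with $SR(0)=0$. The largest value of $SR^2$ is $\theta=\mu'\Gamma\mu$. We measure the loss by
$$\mathcal L(w)=1-\max\{SR(w),0\}^2/\theta .$$
When $\mu'w\ge0$, this is the quantity in Theorem 8 of CMV. It does not depend on the scale of $w$.

The plug-in portfolio can fail even if $\Omega$, $\Sigma_f$ and $\mu$ are known. Take $K=1$ with standard Gaussian factors and errors. Let the loading vector $b$ and a vector $b_\perp$ be orthogonal with entries $\pm1$, and let $\mu=b+b_\perp$. Then $\theta\ge p$, and the plug-in portfolio is $\hat w=\mu-\hat b\,\hat b'\mu/(1+\|\hat b\|^2)$.

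If $p/n\to\infty$, both $b'\hat b$ and $\mu'\hat b$ equal $p+O_p(\sqrt{p/n})$, while $\|\hat b\|^2=p+(p/n)(1+o_p(1))$. The factor exposure is therefore $b'\hat w=(p/n)(1+o_p(1))$. Since $0\le\mu'\hat w\le2p$, we get $SR(\hat w)^2/\theta=O_p(n^2/p)$.

The failure comes from the squared estimation error in $\|\hat b\|^2$. We remove it by using
$$\tilde\Gamma=\hat\Omega_1-\hat\Omega_1\hat B_1\big(\hat\Sigma_{f,1}^{-1}+\hat B_2'\hat\Omega_1\hat B_1\big)^{-1}\hat B_2'\hat\Omega_1 .$$
Let $\bar y_1,\bar f_1$ be the sample means on $I_1$. Define
$$\kappa=1+2\sum_{k\ge1}\big\|\Omega^{1/2}\,\mathbb E[u_tu_{t+k}']\,\Omega^{1/2}\big\|,\qquad \varepsilon_n^2=\frac{r^2s^2L+\kappa K}{n}.$$
Serially uncorrelated errors have $\kappa=1$. In case (M), we always have $\kappa=O(L^{1/\gamma_0})$ (Lemma A.1).

**Assumption 4.** $\kappa\nu K=o(n)$ and $\nu K=O(p)$.

This is automatic in case (G). In case (M), $\kappa^2=o(nL)$, so the first part follows from Assumption 7(ii) of CMV. The second part holds whenever $p\ge n$.

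**Theorem 4.** *Let Assumptions 1–4 hold and let $\theta>0$.*

*(i) We have*
$$\mathcal L(\tilde\Gamma\bar y_1)=O_p\Big(\varepsilon_n^2+\frac{p(r+K)}{n\theta}\Big).$$
*In particular, if $\theta\ge p/M$, the loss is $O_p(\varepsilon_n^2)=o_p(1)$.*

*(ii) If $\alpha=0$, then*
$$\mathcal L(\tilde\Gamma\hat B_1\bar f_1)=O_p\Big(\varepsilon_n^2+\frac{\nu K}{n}+\frac K{n\theta}\Big).$$

**Theorem 5.** *There is $c=c(a)>0$ such that, under (2) and for $p$ large enough, every portfolio rule $\bar w$ satisfies*
$$\sup_{\mathcal G}\mathbb P\left(\mathcal L(\bar w)\ge c\min\Big\{1,\frac{r^2s^2\ln p+K}{n}\Big\}\right)\ge\tfrac17 .$$

**Remarks:**

1. In the range (2), the maximum Sharpe Ratio is attainable uniformly over $\mathcal G$ if and only if $r^2s^2\ln p+K=o(n)$. The rule $\tilde\Gamma\bar y_1$ then has the minimax rate.

2. Without the condition $\nu K=O(p)$, the proof gives Theorem 4(i) with the additional term $\nu K/n$.

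### 4.2 Portfolios with Weights Summing to One

Put $A=\mathbf 1'\Gamma\mathbf 1/p$, $F=\mathbf 1'\Gamma\mu/p$ and $D=\theta/p$. The global minimum-variance portfolio and the Markowitz portfolio with target return $\rho$ are
$$w_{gmv}=\frac{\Gamma\mathbf 1}{pA},\qquad w_{mv}=\frac{(D-\rho F)\Gamma\mathbf 1+(\rho A-F)\Gamma\mu}{p(AD-F^2)} .$$
Let $MSR^*$ be the supremum of $SR$ over weights summing to one (Maller and Turkington, 2002). Then $SR(w_{gmv})^2$, $SR(w_{mv})^2$ and $(MSR^*)^2$ are, respectively,
$$\frac{pF^2}A,\qquad\frac{p\rho^2(AD-F^2)}{A\rho^2-2F\rho+D},\qquad p\Big(D-\frac{\min(F,0)^2}A\Big).\tag{3}$$

Estimate $\Gamma\mathbf 1$ and $\Gamma\mu$ by $\tilde g_1=\tilde\Gamma\mathbf 1$ and $\tilde g_\mu=\tilde\Gamma\bar y_1$. Put $\tilde A=\mathbf 1'\tilde g_1/p$, $\tilde F=\mathbf 1'\tilde g_\mu/p$ and $\tilde D=\bar y_1'\tilde g_\mu/p$. Substitution gives $\tilde w_{gmv}$ and $\tilde w_{mv}$. With $\tilde z=\tilde g_\mu-(\tilde F/\tilde A)\tilde g_1$, define the fully invested portfolio
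$$\tilde w_c=\frac{\tilde g_\mu}{p\tilde F}\ \text{ if }\tilde F>0,\qquad \tilde w_c=\frac{\tilde g_1}{p\tilde A}+\frac np\,\tilde z\ \text{ otherwise}.$$

**Corollary 1.** *Let Assumptions 1–4 hold. Suppose that $AD-F^2$ and $|F|$ are bounded away from zero, and that $\rho>0$ is bounded away from zero and infinity.*

*(i) Substituting $\tilde A,\tilde F,\tilde D$ estimates each quantity in (3) with relative error $O_p(\varepsilon_n)$.*

*(ii) $SR(\tilde w_{gmv})/SR(w_{gmv})$ and $SR(\tilde w_{mv})/SR(w_{mv})$ equal $1+O_p(\varepsilon_n)$.*

*(iii) $SR(\tilde w_c)/MSR^*=1-O_p(\varepsilon_n^2)$.*

**Remark.** Part (i) has a faster rate than Theorems 3–7 of CMV, and part (ii) extends their Corollaries 1 and 2 to $p\gg n$. Part (iii) includes the case $F<0$, which their Section 4.4 leaves open.

## 5 Conclusion

After a suitable symmetrization, residual-based nodewise regression estimates the precision matrix of Gaussian returns at the minimax rate when the error eigenvalues are bounded or the factors are numerous. With few factors, a hold-out estimate of the tracking error gives the optimal rate. Estimating the loadings on two separate periods gives the optimal out-of-sample Sharpe Ratio loss.

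Two questions remain. One is the exact power of $r$ outside the three regimes of Section 3.1. The other is whether the factors $\nu$ and $\kappa$ are needed for mixing data.

## Supplement A

### Part 1

We use three known results.

**(T1)** Davydov's inequality. If $X,Y$ depend on periods at least $k$ apart and $1/q_1+1/q_2=1/2$, then $|\mathrm{cov}(X,Y)|\le C\alpha_{\rm mix}(k)^{1/2}\|X\|_{L^{q_1}}\|Y\|_{L^{q_2}}$.

**(T2)** In case (M), with probability tending to one, the sample means of all the variables $u_{jt},\eta_{jt},f_{kt}$ and of their pairwise products are within $C\sqrt{L/n}$ of their expectations. This is Theorem 1 of Merlevède, Peligrad and Rio (2011) with a union bound, in the form of Theorem A.1 of CMV.

**(T3)** For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ standard Gaussian matrix lie within $\sqrt{N_2}+x$ of $\sqrt{N_1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

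Replacing $f_t$ by $\Sigma_f^{-1/2}f_t$ and $B$ by $B\Sigma_f^{1/2}$ changes none of our precision matrix estimators or portfolios. We therefore take $\Sigma_f=I$ in Supplements A and B. Assumption 1 then gives $B'B\succeq cpI$, $B_j'(B'B)^{-1}B_j\le CK/p$ and $\|\mu_f\|^2\le CK$.

Put $H=I+B'\Omega B$. Since $B'B\preceq MrH$,
$$\|H^{-1}\|\le\min(1,Cr/p),\qquad\|BH^{-1/2}\|^2\le Mr,\qquad\max_j\|H^{-1/2}B_j\|^2\le CrK/p.\tag{A.1}$$
The Woodbury formula gives $\Gamma\preceq\Omega$ and
$$B'\Gamma=H^{-1}B'\Omega,\qquad B'\Gamma B=I-H^{-1}\preceq I.\tag{A.2}$$
Also $\tau_j^2\in[1/M,M]$ and $\|\Omega_j\|_1\le\sqrt s\|\Omega\|\le M\sqrt s$.

Let $U=(u_1,\dots,u_n)$, let $X$ be the $K\times n$ matrix of demeaned factors, and put $\Phi=X'(XX')^{-1}$. Then
$$E:=\hat B-B=U\Phi,\qquad\Phi'\Phi=(n\hat\Sigma_f)^{-1}.$$

**Lemma A.1.** *Let Assumptions 1–3 hold. Statements (i)–(iv) hold on the full sample and on each of $I_1,I_2$.*

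*(i) $\|\hat\Sigma_f-I\|^2=O_p(\nu K/n)=o_p(1)$ and $\|\bar f-\mu_f\|^2=O_p(K/n)$.*

*(ii) If the vector $\phi$ is a function of the factors, then $\|\Omega^{1/2}U\phi\|^2=O_p(p)\|\phi\|^2$.*

*(iii) $\max_j\|E'e_j\|^2=O_p(KL/n)$ and $\|\Omega^{1/2}E\|^2=O_p(\nu p/n)$.*

*(iv) With probability tending to one, $\|(\hat S-\Sigma_u)x\|_\infty\le\lambda/2$ for all $x\in\{e_j,C_j:j\le p\}$.*

*(v) If a vector $v$ and a $p\times K$ matrix $V$ are functions of $(f_t,u_t)_{t\in I_1}$, then*
$$\|E_2'v\|^2=O_p(\kappa K/n)\|\Sigma_u^{1/2}v\|^2,\qquad\|E_2'V\|^2=O_p(\kappa\nu K/n)\|\Sigma_u^{1/2}V\|^2 .$$

*(vi) In case (M), $\kappa=O(L^{1/\gamma_0})$.*

**Proof of Lemma A.1.** We start with case (M).

(i) By (T1), each first and second sample moment of the original centered factors has variance $O(1/n)$. Sum over the entries and use $\|\Sigma_f^{-1}\|\le M$.

(ii) Condition on the factors. By (T1), the autocovariances of each $u_{jt}$ are uniformly summable. Hence the conditional expectation of $\|\Omega^{1/2}U\phi\|^2$ is at most $Cp\|\phi\|^2$.

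(iii) Sum the last bound over the columns of $\Phi$, where $\|\Phi\|_F^2=O_p(K/n)$. This gives the second claim. By (T2), the sample covariance of each original factor with each $u_{jt}$ or $\eta_{jt}$ is at most $C\sqrt{L/n}$ in absolute value. With (i), this gives $\|E'x\|^2\le CKL/n$ for all $x\in\{e_j,C_j\}$, with probability tending to one.

(iv) We have
$$\frac{n-K-1}{n}\,\hat S=\frac{UU'}n-\bar u\bar u'-E\hat\Sigma_fE'.$$
Multiply by $e_i'$ on the left and by $x$ on the right. By (T2), the first term is within $C\sqrt{L/n}$ of $e_i'\Sigma_ux$, which is bounded. The other two terms and the change of divisor contribute $O(KL/n)=O(\sqrt{L/n})$.

(v) Condition on all the factors. Let $V$ have any number of columns, rescale it so that $\|\Sigma_u^{1/2}V\|_F\le1$, and put $W=VV'$. The entries of $W$ are bounded by $M$.

Let $\phi$ be a column of $\Phi_2$ and let $z=U_2\phi$. The definition of $\kappa$ gives $\mathbb Ezz'\preceq\kappa\|\phi\|^2\Sigma_u$. Minkowski's inequality gives $\|z_iz_j\|_{L^2}\le Cn\|\phi\|^2$. By (T1),
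$$\mathbb E\,z'Wz=\mathrm{tr}(\mathbb EW\,\mathbb Ezz')+\sum_{i,j}\mathrm{cov}(W_{ij},z_iz_j)\le\big(\kappa+Cnp^2\alpha_{\rm mix}(\lfloor n/3\rfloor)^{1/2}\big)\|\phi\|^2 .$$
Since $2/\gamma-1>1/\gamma_0$, we have $L=o(n^{\gamma_0})$, so the second term in the bracket vanishes. Summing over $\phi$ gives $\|E_2'V\|_F^2=O_p(\kappa K/n)\|\Sigma_u^{1/2}V\|_F^2$, which implies both claims.

(vi) By Cauchy–Schwarz and (T1), the $k$th summand in $\kappa$ is at most $\min\{1,Cp\,\alpha_{\rm mix}(k)^{1/2}\}$. Split the sum at $k=CL^{1/\gamma_0}$.

In case (G), (i) follows from (T3), and (ii) is proved as above. The matrix $(n-K-1)\hat S$ is Wishart with scale $\Sigma_u$, so (iv) follows from Bernstein's inequality. Given the factors, $\Omega^{1/2}E(n\hat\Sigma_f)^{1/2}$ is a standard Gaussian $p\times K$ matrix, and its version on $I_2$ is independent of $I_1$. Hence (T3) and a union bound give (iii) and (v). **Q.E.D.**

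### Part 2

**Proof of Theorem 1.** Given Lemma A.1(iv), this is the usual lasso argument. Work on that event. Since $\Sigma_uC_j=\tau_j^2e_j$, we have $\|\hat SC_j-\tau_j^2e_j\|_\infty\le\lambda/2$.

Let $x=\hat C_j-C_j$ and let $T$ be the support of $C_j$. Comparing objective values gives
$$x'\hat Sx+\lambda\|x_{T^c}\|_1\le3\lambda\|x_T\|_1 .$$
Thus $\|x\|_1\le4\sqrt s\|x\|$, and so $x'\hat Sx\ge(1/M-8s\lambda)\|x\|^2$. Since $s\lambda\to0$, we obtain $\|x\|_1\le Cs\lambda$.

The optimality conditions give $\|(\hat S\hat C_j)_{-j}\|_\infty\le\lambda$. From $\hat\tau_j^2=C_j'\hat S\hat C_j-(C_j-e_j)'\hat S\hat C_j$ we get
$$|\hat\tau_j^2-\tau_j^2|\le\lambda(\|\hat C_j\|_1+\|C_j\|_1)\le C\sqrt s\lambda .$$
Therefore $\|\hat\Omega^0-\Omega\|_{l_\infty}\le Cs\lambda$. Because $\Omega$ is symmetric, the projection step at most doubles this error. The spectral norm of a symmetric matrix is at most its $l_\infty$ norm. **Q.E.D.**

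### Part 3

Put $\delta_n=rs\lambda+\sqrt{r\nu/n}$, which tends to zero. Define
$$R=\Sigma_u^{1/2}\hat\Omega\Sigma_u^{1/2},\qquad P=\Omega^{1/2}BH^{-1/2},\qquad\hat P=\Omega^{1/2}\hat BH^{-1/2}.$$
Then $H^{-1}+P'P=I$. Theorem 1, Lemma A.1, (A.1) and $K\le p$ give
$$\|R-I\|=O_p(rs\lambda),\qquad\|\hat P-P\|+\|H^{-1/2}(\hat\Sigma_f^{-1}-I)H^{-1/2}\|=O_p(\sqrt{r\nu/n}).\tag{A.3}$$
Let $Z=\Omega BH^{-1/2}$ and $\hat Z=\hat\Omega\hat BH^{-1/2}$, so that $\Gamma=\Omega-ZZ'$.

**Lemma A.2.** *For any $K\times K$ matrix $\Theta$ with $\|\Theta\|=O_p(1)$,*
$$\|\hat\Omega-\hat Z\Theta\hat Z'-\Gamma\|_{l_\infty}=O_p(\sqrt{rsK})\Big(\sqrt r\,s\lambda+\sqrt{r\nu/n}+\|\Theta-I\|\Big).$$

**Proof of Lemma A.2.** We have $\|Z\|\le\sqrt M$. By (A.1) and $\|\Omega_j\|_1\le M\sqrt s$, we also have $\max_j\|Z_j\|\le C\sqrt{rsK/p}$. Next,
$$\hat Z-Z=(\hat\Omega-\Omega)BH^{-1/2}+\hat\Omega EH^{-1/2},$$
and the last term equals $\Omega^{1/2}R(\hat P-P)$. Hence
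$$\|\hat Z-Z\|=O_p(\sqrt r\,s\lambda+\sqrt{r\nu/n}).$$
Read row by row, with (A.1) and Lemma A.1(iii), the same identity gives
$$\max_j\|\hat Z_j-Z_j\|=O_p\big(s\lambda\sqrt{rK/p}+\sqrt s\sqrt{KL/n}\sqrt{r/p}\big)=O_p(s\lambda\sqrt{rK/p}).$$
The $l_1$ norm of row $j$ of $\hat Z\Theta\hat Z'-ZZ'$ is at most
$$\sqrt p\Big(\|\hat Z_j-Z_j\|\,\|\Theta\|\,\|\hat Z\|+\|Z_j\|\,\|\Theta-I\|\,\|\hat Z\|+\|Z_j\|\,\|\hat Z-Z\|\Big).$$
Insert the bounds above and add the error from Theorem 1. **Q.E.D.**

**Proof of Theorem 2.** (i) The estimator $\hat\Gamma$ corresponds to
$$\Theta^{-1}=H^{-1/2}\hat\Sigma_f^{-1}H^{-1/2}+\hat P'R\hat P.$$
By (A.3), $\|\Theta-I\|=O_p(\delta_n)$. Lemma A.2 gives the rate $\sqrt{rsK}\,\delta_n$, as claimed.

(ii) Now all hatted quantities come from $I_1$, and $\Theta=H^{1/2}\check GH^{1/2}$. Condition on $I_1$ and put $V=\hat\Omega\hat B$, which has full column rank with probability tending to one. The covariance $G_V$ of $f_t$ given $V'y_t$ satisfies
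$$G_V^{-1}=I+B'V(V'\Sigma_uV)^{-1}V'B .$$
Let $\Pi$ be the orthogonal projection onto the column space of $\Sigma_u^{1/2}V=R\hat PH^{1/2}$. Then
$$H^{-1/2}G_V^{-1}H^{-1/2}=H^{-1}+P'\Pi P=I-P'(I-\Pi)P .$$
Since $\|(I-\Pi)P\|\le\|P-R\hat P\|=O_p(\delta_n)$, this matrix is $I+O_p(\delta_n^2)$.

The matrix $(|I_2|-K-1)\check G$ is Wishart with scale $G_V$. By (T3), $\|\Theta-I\|=O_p(\delta_n^2+\sqrt{K/n})$. Under the two conditions in (ii), this is $O_p(\sqrt r\,s\lambda)$. Apply Lemma A.2. **Q.E.D.**

## Supplement B

Write $\langle v,w\rangle_y=v'\Sigma_yw$ with norm $\|\cdot\|_y$, and put $\|v\|_u=\|\Sigma_u^{1/2}v\|$. Then $\|v\|_y^2=\|v\|_u^2+\|B'v\|^2$ and $SR(w)=\langle\Gamma\mu,w\rangle_y/\|w\|_y$. It follows that
$$\mathcal L(w)=\min_{t\ge0}\|tw-\Gamma\mu\|_y^2/\theta.\tag{B.1}$$
In this supplement, $\hat\Omega,\hat\Sigma_f,R$ and $\hat Z$ are computed on $I_1$.

**Lemma B.1.** *Let Assumptions 1–4 hold. Let $b\in\mathbb R^p$ be nonrandom, $w=\Gamma b$ and $\beta=B'w$. Suppose that $\hat b=b+B\zeta+\psi$, where $\zeta,\psi$ are functions of $(f_t,u_t)_{t\in I_1}$. With $v=\psi-E_1(\beta+\zeta)$,*
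$$\|\tilde\Gamma\hat b-w\|_y=O_p(1)\Big(\varepsilon_n\|w\|_y+\|\Omega^{1/2}v\|+\|\zeta\|+\sqrt{\nu K/n}\,\|\beta\|\Big).$$

**Proof of Lemma B.1.** Since $b=\Sigma_uw+B\beta$, we have $\hat b=\Sigma_uw+v+\hat B_1(\beta+\zeta)$. Put $w^\circ=\hat\Omega(\Sigma_uw+v)$. This vector depends only on $I_1$, and
$$\|w^\circ-w\|_u\le\|R-I\|\,\|w\|_u+\|R\|\,\|\Omega^{1/2}v\|.\tag{B.2}$$
Put $\chi=E_2'w^\circ+\beta-\hat\Sigma_f^{-1}(\beta+\zeta)$. By Lemma A.1(i) and (v),
$$\|\chi\|=O_p(1)\Big(\sqrt{\kappa K/n}\,\|w^\circ\|_u+\sqrt{\nu K/n}\,\|\beta\|+\|\zeta\|\Big).\tag{B.3}$$

Let $\tilde H=\hat\Sigma_f^{-1}+\hat B_2'\hat\Omega\hat B_1$. Applying (A.3) on both blocks gives
$$\Psi:=H^{-1/2}\tilde HH^{-1/2}=H^{-1/2}\hat\Sigma_f^{-1}H^{-1/2}+\hat P_2'R\hat P_1=I+o_p(1).$$
Write $\tilde w=\tilde\Gamma\hat b=\hat\Omega(\hat b-\hat B_1\tilde\beta)$, where $\tilde\beta=\tilde H^{-1}\hat B_2'\hat\Omega\hat b$. With $x=H^{1/2}(\tilde\beta-\beta-\zeta)$, we have the identities
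$$\tilde w=w^\circ-\hat Zx,\qquad\hat B_2'\tilde w=\hat\Sigma_f^{-1}\tilde\beta.\tag{B.4}$$
Substituting the first into the second gives $\tilde HH^{-1/2}x=B'(w^\circ-w)+\chi$, that is,
$$\Psi x=P'\Sigma_u^{1/2}(w^\circ-w)+H^{-1/2}\chi .$$
Hence $\|x\|=O_p(1)(\|w^\circ-w\|_u+\|\chi\|)$. The same bound holds for $\|\tilde w-w\|_u$, because $\|\Sigma_u^{1/2}\hat Z\|=\|R\hat P_1\|=O_p(1)$.

For the factor exposure, (B.4) gives
$$B'(\tilde w-w)=\hat\Sigma_f^{-1}\tilde\beta-E_2'\tilde w-\beta=-\chi+\big(\hat\Sigma_f^{-1}H^{-1/2}+E_2'\hat Z\big)x .$$
The matrix in brackets is $O_p(1)$ by Lemma A.1(v) and Assumption 4. Thus $\|\tilde w-w\|_y=O_p(1)(\|w^\circ-w\|_u+\|\chi\|)$. Now use (A.3), (B.2) and (B.3). **Q.E.D.**

**Proof of Theorem 4.** (i) Take $b=\mu$, $\zeta=\bar f_1-\mu_f$ and $\psi=\bar u_1$. By (A.2),
$$\beta=H^{-1/2}Z'\alpha+(I-H^{-1})\mu_f,$$
so $\|\beta\|^2\le C(r+K)$ by (A.1).

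We have $v=U_1\phi$ with $\phi=\mathbf 1/|I_1|-\Phi_1(\beta+\zeta)$. This vector depends only on the factors, and $\|\phi\|^2=O_p((r+K)/n)$. Lemmas A.1(ii) and B.1, with $\nu K=O(p)$, give
$$\|\tilde\Gamma\bar y_1-\Gamma\mu\|_y^2=O_p\big(\varepsilon_n^2\theta+p(r+K)/n\big).\tag{B.5}$$
Apply (B.1). For Remark 2 after Theorem 5, use $\|\beta\|\le\|w\|_y$ in the last term of Lemma B.1.

(ii) Take the same $b$ and $\zeta$, with $\psi=E_1\bar f_1$. Now $\beta=(I-H^{-1})\mu_f$ and $v=E_1H^{-1}\mu_f$.

Since $\|\Sigma_u\|\le\mathrm{tr}\,\Sigma_u\le Mp$, we have $B'\Omega B\succeq cI$. Therefore $\theta=\mu_f'(I-H^{-1})\mu_f\ge c\|\mu_f\|^2$. Lemma A.1(ii) and $\|H^{-1}\|^2\le Cr/p$ give $\|\Omega^{1/2}v\|^2=O_p(r\theta/n)$. Finally $\|\beta\|^2\le\theta$ and $\|\zeta\|^2=O_p(K/n)$. Apply Lemma B.1 and (B.1). **Q.E.D.**

**Proof of Corollary 1.** Let $g_1=\Gamma\mathbf 1$ and $g_\mu=\Gamma\mu$. By (A.2) and $\Gamma\preceq\Omega$, both have $y$-norm $O(\sqrt p)$. So $A,D,|F|\le C$, and $A,D\ge c$ follows from $AD-F^2\ge c$.

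Apply Lemma B.1 with $b=\mathbf 1$, $\zeta=0$ and $\psi=0$, where $\|\beta\|^2\le Cr$. Together with (B.5), this gives
$$\|\tilde g_1-g_1\|_y+\|\tilde g_\mu-g_\mu\|_y=O_p(\sqrt p\,\varepsilon_n).$$
Also $\|\Gamma^{1/2}(\bar y_1-\mu)\|\le\|\bar f_1-\mu_f\|+\|\Omega^{1/2}\bar u_1\|=O_p(\sqrt{p/n})$. By Cauchy–Schwarz, the errors of $\tilde A,\tilde F,\tilde D$ are $O_p(\varepsilon_n)$.

(i) We have $A\rho^2-2F\rho+D\ge(AD-F^2)/A\ge c$. So the expressions in (3), divided by $p$, are bounded away from zero and uniformly Lipschitz near $(A,F,D)$.

(ii) For either portfolio, $\|\tilde w-w\|_y=O_p(\varepsilon_n/\sqrt p)$, $\|w\|_y\ge(pA)^{-1/2}$ and $|SR(w)|\ge c\sqrt p$. The claim follows from the inequality
$$|SR(\tilde w)-SR(w)|\le2\sqrt\theta\,\|\tilde w-w\|_y/\|w\|_y.\tag{B.6}$$

(iii) With probability tending to one, $\tilde F$ has the sign of $F$. If $F>0$, apply Theorem 4(i).

If $F<0$, put $z=g_\mu-(F/A)g_1$. Then $\|z\|_y=MSR^*\ge c\sqrt p$ and $\|\tilde z-z\|_y=O_p(\sqrt p\,\varepsilon_n)$. Since $\mathbf 1'\tilde z=0$ exactly,
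$$SR(\tilde z)=\langle z,\tilde z\rangle_y/\|\tilde z\|_y=\|z\|_y\big(1-O_p(\varepsilon_n^2)\big).$$
The portfolio $\tilde w_c$ is a positive multiple of $\tilde z+\tilde g_1/(n\tilde A)$. By (B.6), the second summand changes the Sharpe Ratio by $O_p(\sqrt p/n)$, and $1/n=O(\varepsilon_n^2)$. **Q.E.D.**

## Supplement C

This supplement proves Theorems 3 and 5. Auxiliary symbols introduced here are local to it.

### Part 1: The Error Distribution

Put $\ell=\lceil\sqrt r\rceil^2\in[r,4r]$ and $d=\lfloor(s-9)/2\rfloor\ge s/12$. For every perfect square $\ell$, there is an 8-regular multigraph on $\ell$ vertices whose adjacency eigenvalues on $\mathbf 1^\perp$ are at most $5\sqrt2$ (Gabber and Galil; see Hoory, Linial and Wigderson, 2006, Section 8).

Let $Q$ be $(8+1/\ell)I$ minus its adjacency matrix. Each row of $Q$ has at most nine nonzero entries, and
$$Q\mathbf 1=\mathbf 1/\ell,\qquad I/\ell\preceq Q\preceq17I,\qquad0\preceq Q^{-1}-\mathbf 1\mathbf 1'\preceq2I.\tag{C.1}$$
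In particular, the entries of $Q^{-1}$ are at most 3 in absolute value. A *block* is a set of $\ell$ assets with baseline error precision matrix $Q$.

Given positive integers $m$ and $h$, put $\omega=m\ell d$, $g=h\ell d$ and $q=mg=h\omega$. We use two kinds of blocks.

- There are $q$ *source blocks*, arranged in $\omega$ groups of $h$ blocks.
- There are $q$ *target blocks*, arranged in $g$ *units* of $m$ blocks.

Each unit has $\omega$ slots, $d$ at each of its assets. Slot $e$ of unit $i$ is linked to block $J_{ie}\in\{1,\dots,h\}$ of source group $e$, at the asset in position $i\bmod\ell$. Call the array $J$ *admissible* if no source asset receives more than $2d$ links.

Draw $J$ uniformly from the admissible arrays, and independently draw $\xi$ uniformly from $\{\pm1\}^g$. Exactly $hd$ units use each position, so admissible arrays exist. For the same reason, the other units block at most $h/2$ values of $J_{ie}$. Given the other rows of $J$, the entries of row $i$ are therefore independent, and each takes any given value with probability at most $2/h$.

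For a small constant $c_0\le1/24$, let
$$\tau=c_0\min\big\{(\omega\ell d)^{-1/2},\sqrt{\ln p/n}\big\},$$
so that $\ell d\tau\le c_0$. Let $\Lambda$ be the symmetric matrix with entry $\xi_i\tau$ at each link of unit $i$ and zero elsewhere. The errors of the $2q$ blocks are Gaussian with precision matrix $\Omega_0-\Lambda$, where $\Omega_0=I\otimes Q$. Its rows have at most $9+2d\le s$ nonzero entries. Since $\|\Lambda\|\le2d\tau$,
$$(1-2c_0)\Omega_0\preceq\Omega_0-\Lambda\preceq(1+2c_0)\Omega_0.\tag{C.2}$$

Two blocks share at most one link. Let $\mathcal N$ be the zero-one matrix recording which blocks are linked. Its row sums are at most $2\ell d$. In the expansion
$$(\Omega_0-\Lambda)^{-1}=\sum_{k\ge0}\Omega_0^{-1}(\Lambda\Omega_0^{-1})^k,$$
each entry of the $k$th term between blocks $b$ and $b'$ is at most $3(3\tau)^k(\mathcal N^k)_{bb'}$ in absolute value. Put
$$T=3\sum_{k\ge0}(3\tau\mathcal N)^k,\qquad T^{(2)}=3\sum_{k\ge2}(3\tau\mathcal N)^k .$$
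Using $(\mathcal N^k)_{bb'}\le(2\ell d)^{k-1}$ for the last bound, we obtain
$$\|T\|_{l_\infty}\le4,\qquad\|T^{(2)}\|_{l_\infty}\le Cc_0^2,\qquad\max_{b,b'}T^{(2)}_{bb'}\le C\ell d\tau^2.\tag{C.3}$$
In particular, all error variances are at most 4. The same bounds hold if one unit is deleted.

**Lemma C.1.** *Suppose that $h/\omega\ge cp^a$ and $\ln^2p\le n$. Let $c_0=c_0(a)$ be small enough and $p$ large enough. Then any guess of $\xi$ based on $n$ independent error vectors has at least $g/8$ wrong coordinates with probability at least $1/7$.*

**Proof of Lemma C.1.** Fix $i$, and condition on the signs and links of the other units. Split an error vector into the part $z$ in unit $i$ and the remainder $x$. Its precision matrix is
$$\begin{pmatrix}Q_0&-\xi_iW\\-\xi_iW'&S^{-1}\end{pmatrix},\qquad Q_0=I_m\otimes Q,\qquad WW'=d\tau^2I .$$
Only $W$ depends on row $i$ of $J$, and $\|S\|\le2\ell$. We have
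$$z\sim N\big(0,(Q_0-WSW')^{-1}\big),\qquad x\mid z\sim N(\xi_iSW'z,\,S).$$
Let $b_e$ be the source block linked to slot $e$. Compute $T$ and $T^{(2)}$ with unit $i$ deleted, so that they do not depend on the $b_e$.

*Step 1: removing the links from the law of $z$.* Let $S_0=I\otimes Q^{-1}$ and $Q_1=Q_0-WS_0W'$. The slots go to the same position in distinct blocks. Hence $WS_0W'$ is a multiple of the identity that does not depend on the links.

Both $Q_1$ and $Q_0-WSW'$ lie between $Q_0/2$ and $Q_0$. The diagonal entries of $Q_1^{-1}$ are thus at most 6, and for any matrix $\Delta$,
$$\|Q_1^{-1/2}\Delta Q_1^{-1/2}\|_*\le6\sum_{j,k}|\Delta_{jk}|.\tag{C.4}$$

Replace the law of $z$ by $N(0,Q_1^{-1})$ and keep the law of $x$ given $z$. By Pinsker's inequality, the Gaussian Kullback–Leibler formula and (C.4), this changes the law of the sample in total variation by at most
$$C\sqrt n\,\big\|Q_1^{-1/2}W(S-S_0)W'Q_1^{-1/2}\big\|_F\le C\sqrt n\,\tau^2\sum_{e,e'}T^{(2)}_{b_eb_{e'}} .$$
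The term $k=1$ of the expansion is absent because source blocks are not linked to each other.

By (C.3), the terms with $e=e'$ sum to at most $C\omega\ell d\tau^2\le Cc_0^2$. The other terms have total expectation at most $C(\omega/h)c_0^2$. After averaging over the links, the change is therefore at most $Cc_0^4\ln p/\sqrt n$. This is below $1/8$ for small $c_0$.

*Step 2: the modified mixtures.* Fix $\xi_i$. Let $P_0$ be the law under which $z\sim N(0,Q_1^{-1})$ and $x\sim N(0,S)$ are independent.

Take two independent draws $W,\bar W$ of the links. Under $P_0$, the expected product of the two modified likelihood ratios for one observation is
$$\mathbb E\exp(z'WS\bar W'z)=\det(I-2Y)^{-1/2},$$
where $Y$ is the symmetric part of $Q_1^{-1/2}WS\bar W'Q_1^{-1/2}$. Since $\|Y\|\le4\ell^2d\tau^2\le1/4$, the right side is at most $\exp(2\|Y\|_*)$.

Put $\pi_b=\sum_eT_{b_eb}$. By (C.3), $0\le\pi_b\le4$ and $\sum_b\pi_b\le4\omega$. By (C.4), $\|Y\|_*\le6\tau^2\sum_e\pi_{\bar b_e}$. The chi-square divergence of the modified $n$-sample mixture from $P_0^{\otimes n}$ therefore satisfies
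$$1+\chi^2\le\mathbb E\exp\Big(12n\tau^2\sum_e\pi_{\bar b_e}\Big)\le\mathbb E\exp\Big(\frac2h\sum_b\big(e^{12n\tau^2\pi_b}-1\big)\Big)\le\exp\Big(\frac{2\omega}h\,e^{48n\tau^2}\Big).$$
The second inequality uses the independence of the $\bar b_e$, and the third uses convexity on $[0,4]$. Now $e^{48n\tau^2}\le p^{48c_0^2}$. If $48c_0^2\le a/2$, then $\chi^2\to0$.

*Step 3: counting errors.* The law $P_0$ does not depend on $\xi_i$. By Steps 1 and 2, the original mixtures for $\xi_i=1$ and $\xi_i=-1$ are within total variation $1/2$. Each coordinate is thus guessed wrongly with probability at least $1/4$. A fraction with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. **Q.E.D.**

### Part 2: The Markets

In every market below, $f_t\sim N(0,I)$. We specify a loading matrix in which each row either has norm at most one or has a single nonzero entry of size at most $\sqrt K$. We then multiply it on the right by the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/K}$ in absolute value. All loadings become at most $\sqrt2$ in absolute value. The rotation changes neither $\Gamma$, nor the spectrum of $B'B$, nor the information in the sample, so we calculate with the unrotated matrix.

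Errors that are not otherwise specified are independent standard normal, and unspecified intercepts and loadings are zero. We use three further ingredients.

- A *star* consists of one hub asset, indexed by $0$, and $d$ leaves. Its error precision matrix has unit diagonal and hub–leaf entries $1/(2\sqrt d)$, so its eigenvalues lie in $[1/2,3/2]$. The leaves load $\sqrt K$ on factor 1. Hence
$$(\Omega B)_0=\tfrac12\sqrt{dK}\,e_1.\tag{C.5}$$
- A *filler* for a factor consists of $\lfloor p/(8K)\rfloor$ assets that load $\sqrt K$ on it. It contributes at least $p/16$ to the corresponding diagonal entry of $B'B$.
- The remaining assets are *idle*, with zero loadings. There are always at least $p/4$ of them, so $\mathbf 1'\Gamma\mathbf 1\ge p/4$.

In Markets I and II, $N=q\ell$ lies in $[p/16,p/8]$, and (2) gives $dK\le16q$. By (C.1)–(C.3), these markets satisfy Assumption 1. Their $\alpha$ and $B$ do not depend on $(\xi,J)$, so the data carry no more information than the errors, and Lemma C.1 applies.

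**Market I.** Take $m=1$ and $h=\lfloor p/(8\ell^2d)\rfloor$. Then $g=q$ and $h/\omega\ge cp/(r^3s^2)\ge cp^a$. Moreover,
$$\ell d\tau\ge c\min\{1,rs\sqrt{\ln p/n}\}.\tag{C.6}$$
The source assets load 1 on factor 1. A further $N$ assets have intercept 1 and load $\ell^{-1/2}$ on factor 1. Add the star, and fillers for factors $2,\dots,K$.

The matrix $H=I+B'\Omega B$ is diagonal, with $H_{11}=1+2q+dK\in[2q,19q]$. We have $B'\Omega\mu=q\sqrt\ell\,e_1$, and $(\Omega B)_j=-\xi_id\tau e_1$ for each asset $j$ in unit $i$. Thus $\theta=N(1-q/H_{11})\in[N/2,N]$, and the market belongs to $\mathcal G$. The Woodbury formula and (C.5) give
$$\sum_{j\in\text{unit }i}\Gamma_{0j}=\xi_i\,\frac{\ell d\tau\sqrt{dK}}{2H_{11}},\qquad\sum_{j\in\text{unit }i}(\Gamma\mu)_j=\xi_i\,\frac{\ell d\tau\,q\sqrt\ell}{H_{11}}.\tag{C.7}$$

**Market II.** Suppose that $K^2\ge p^{1+a}rs^2$. Take $h=\lfloor(K-1)/(\ell d)\rfloor$, so that $K/4\le g\le K-1$. Take $m=\lfloor p/(8\ell g)\rfloor$, which is at least 1 by (2). Then
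$$h/\omega\ge cK^2/(p\ell d^2)\ge cp^a,\qquad\omega\ell d\le Cp\ell d^2/K\le CKp^{-a}.$$
Since $K\le n$, it follows that $\tau=c_0\sqrt{\ln p/n}$ for large $p$.

The source assets load 1 on factor 1. The assets of unit $i$ load $\sqrt K$ on factor $i+1$. A further set $\mathcal A_i$ of $m\ell$ assets loads $\sqrt{K/\ell}$ on that factor. Add the star and fillers for the factors beyond $g+1$, and give the idle assets intercept 1. This market belongs to $\mathcal G$.

Up to symmetry, the nonzero entries of $H$ among the first $g+1$ factors are
$$H_{11}=1+q+dK,\qquad H_{i+1,i+1}=1+2Km,\qquad H_{1,i+1}=-\xi_i\tau\omega\sqrt K .$$
Therefore
$$(H^{-1})_{1,i+1}=\xi_i\,(H^{-1})_{11}\frac{\tau\omega\sqrt K}{1+2Km},\qquad(H^{-1})_{11}\ge\frac1{H_{11}}\ge\frac1{18q}.$$
By (C.5),
$$-\xi_i\sum_{j\in\mathcal A_i}\Gamma_{0j}=\frac{\sqrt{dK}}2\,\big|(H^{-1})_{1,i+1}\big|\,m\ell\sqrt{K/\ell}\ \ge\ c\,\frac{\sqrt{\ell dK}\,\tau\omega}q.\tag{C.8}$$

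**Proof of Theorem 3.** (i) In Market I, guess $\xi_i$ by the sign of $\sum_{j\in\text{unit }i}\bar\Gamma_{0j}$, breaking ties arbitrarily. By (C.7), each wrong guess contributes at least $\ell d\tau\sqrt{dK}/(38q)$ to the $l_1$ error of row $0$. By Lemma C.1, with probability at least $1/7$ under the prior, there are at least $q/8$ wrong guesses. Some member of $\mathcal G$ therefore has this property. Now use (C.6).

(ii) In Market II, guess $\xi_i$ by the sign of $-\sum_{j\in\mathcal A_i}\bar\Gamma_{0j}$. Since $g\omega=q\ell d$, (C.8) shows that $g/8$ wrong guesses force a row error of at least
$$c\sqrt{\ell dK}\,\ell d\tau\ge c(rs)^{3/2}\sqrt{K\ln p/n}.$$
Apply Lemma C.1. **Q.E.D.**

**Proof of Theorem 5.** It suffices to prove the bound for each of the two terms separately.

For the first term, use Market I and guess $\xi_i$ by the sign of $\sum_{j\in\text{unit }i}\bar w_j$. By (C.1) and (C.2), every vector $v$ satisfies
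$$\|v\|_y^2\ge\frac12\sum_i\Big(\sum_{j\in\text{unit }i}v_j\Big)^2 .$$
Take $v=t\bar w-\Gamma\mu$ with any $t\ge0$. If $q/8$ guesses are wrong, (C.7) gives $\|v\|_y^2\ge cq\ell(\ell d\tau)^2\ge c\theta(\ell d\tau)^2$. By (B.1), (C.6) and Lemma C.1, the loss is at least $c\min\{1,r^2s^2\ln p/n\}$ with probability at least $1/7$.

For the term $K/n$, take $\Sigma_u=I$ and $B=B_{(1)}+B_{(2)}$. The matrix $B_{(2)}$ consists of fillers for all the factors, so $B_{(2)}'B_{(2)}=h_0I$ with $h_0\ge p/16$. The matrix $B_{(1)}$ is supported on $N=\lfloor p/8\rfloor$ other assets. Each of them has intercept 1 and loading vector $\vartheta/\sqrt N$, where $\vartheta=\xi/(2\sqrt n)$ and $\xi$ is uniform on $\{\pm1\}^K$.

Then $\|\vartheta\|\le1/2$, $H=(1+h_0)I+\vartheta\vartheta'$ and $\theta\in[N/2,N]$, so this market belongs to $\mathcal G$. Changing one sign gives a Kullback–Leibler divergence of $1/2$, and hence total variation at most $1/2$. As in Step 3 above, any guess has at least $K/8$ wrong signs with probability at least $1/7$. Finally,
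$$B_{(2)}'\Gamma\mu=-\frac{h_0\sqrt N}{1+h_0+\|\vartheta\|^2}\,\vartheta,\qquad\|B_{(2)}'v\|\le\|B'v\|+\|\vartheta\|\,\|v\|\le\sqrt2\,\|v\|_y .$$
Guess $\xi$ by the signs of $-B_{(2)}'\bar w$. With $K/8$ wrong signs, $\|t\bar w-\Gamma\mu\|_y^2\ge cNK/n$ for all $t\ge0$. By (B.1), $\mathcal L(\bar w)\ge cK/n$. **Q.E.D.**
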